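\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{mythm}{Theorem} \numberwithin{mythm}{section}
\newtheorem{myprop}[mythm]{Proposition}
\newtheorem{mylemma}[mythm]{Lemma}
\newtheorem{mydef}[mythm]{Definition}
\newtheorem{myassump}[mythm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\vep}{\varepsilon}
\newcommand{\alin}{a_{\mathrm{lin}}}
\newcommand{\afull}{a_{\mathrm{full}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\TAC}{TAC}
\DeclareMathOperator{\DE}{DE}

\begin{document}
\title{The Price of Time-Based Rebalancing\\ for Multidimensional Portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}
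\maketitle

\begin{abstract}
How much does an investor with $m$ risky assets and small proportional transaction costs lose by trading on a fixed schedule, in amounts that are linear in the observed drift of her portfolio? We answer this question at the leading order in the cost, for a local mean-variance criterion in a diffusion model with bounded coefficients and an interior Merton portfolio. The smallest loss within this class of rules is given by a convex program in $m$ variables. Whatever the correlations, it is at most $((4/\pi+o(1))\ln m)^{1/3}$ times the smallest loss among all strategies with bounded weights, and the constant $4/\pi$ is sharp already for Black-Scholes markets. The ratio is below $3$ for up to $500$ assets. If all but the $r$ largest eigenvalues of the return covariance matrix lie within a factor $\kappa$ of each other, it is of order at most $(r+\ln\kappa+\ln\ln 3m)^{1/3}$.
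\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2020):} 91G10, 93E20.

\noindent\textbf{JEL Classification:} G11.

\noindent\textbf{Keywords:} transaction costs, time-based rebalancing, many assets, shadow prices, performance guarantees

\section{Introduction}

With proportional transaction costs, it is optimal to leave a portfolio alone until it reaches the boundary of a no-trade region \cite{davis.norman}. For one risky asset and small costs, this region and its performance are explicit \cite{janecek.shreve,kallsen.mk}. For many assets, the small-cost limit leads to a free boundary problem in as many dimensions as there are assets \cite{possamai.al,hynd}, or to an infinite-dimensional linear program \cite{cai.al}. More is known for independent assets \cite{liu}, for two assets \cite{bichuch.shreve,muthuraman.kumar}, and in a mean-field approximation \cite{emschwiller.al}. Numerical dual bounds can certify a heuristic in a given market \cite{brown.smith}. Trading times that are efficient in any dimension are known when the \emph{number} of trades is penalized \cite{ando.fukasawa}, but that is a different problem.

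Ekren, Liu, and Muhle-Karbe \cite{elm} therefore turned to time-based rules, which return to the Merton portfolio on dates chosen in advance, and computed the best waiting times in every dimension. For one asset, their rule loses $(12/\pi)^{1/3}\approx1.56$ times as much as the optimal move-based strategy. For several assets they could only compare strategies by simulation, and they suggested that ad hoc no-trade regions are preferable when investment opportunities are stochastic. What a time-based rule gives up against the unknown multidimensional optimum remained open.

We show that the answer depends on what is traded on each date. Returning all the way to the Merton portfolio can be worse than the optimum by an arbitrarily large factor, even for two assets. We therefore keep the fixed schedule but allow each trade to be any linear function of the portfolio drifts observed so far. For this class we obtain three results, all at the leading order for small costs and under the assumptions of Section~\ref{sec:model}.

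First, we find the best performance in the class (Theorem~\ref{thm:linear}). The rebalancing frequency becomes a matrix $K$, computed from a convex program with one variable per asset. It satisfies
\[
K^2=\frac{\pi\gamma}{2}\,\diag(\text{turnover})\,\Sigma,
\]
where $\gamma$ is the risk aversion, $\Sigma$ is the covariance matrix of returns, and the turnover is the one generated by the rule itself.

Second, and this is the main result, we determine the worst-case ratio between this performance and the optimum over \emph{all} admissible strategies (Theorems~\ref{thm:main} and~\ref{thm:sharp}). For $m$ assets it is
\begin{equation}\label{eq:headline}
\Big(\big(\tfrac4\pi+o(1)\big)\ln m\Big)^{1/3}.
\end{equation}
This is the many-asset counterpart of the constant $(12/\pi)^{1/3}$. The bound does not deteriorate as correlations approach one or as volatilities and portfolio weights become heterogeneous. For $m\le500$ the ratio is below $3$. In particular, the convex program determines the value of the multidimensional singular control problem up to these factors. We know of no earlier guarantee of this kind for arbitrarily correlated assets.

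Third, the worst case requires many strong common factors. With $r$ factors and a well-conditioned remainder, $\ln m$ can be replaced by a multiple of $r+\ln\ln 3m$, and the dependence on $r$ is optimal (Theorems~\ref{thm:factor} and~\ref{thm:sharp}).

The constant in \eqref{eq:headline} has a simple origin. The best linear rule comes with a Gaussian shadow price. A Gaussian trade, per unit of turnover, collects at most $\sqrt{\pi/2}$ standard deviations of this price. A general strategy can select the most attractive of $m$ assets and collect about $\sqrt{2\ln m}$. Losses scale with the power $2/3$ of costs, which gives \eqref{eq:headline}. The difficulty is that a general strategy might do all its trading during the rare excursions on which the shadow price is larger still, and that the entries of $K$ can span arbitrarily many time scales. Lemma~\ref{lem:freeze} shows that such excursions cannot be exploited, with constants that do not depend on the time scales.

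Several ingredients are borrowed. Linear rebalancing rules were proposed as a tractable class in \cite{moallemi.saglam}. Feedback rules of the form used here are optimal for quadratic costs \cite{garleanu.pedersen,moreau.al}, and absolutely continuous tracking of a single asset under proportional costs is studied in \cite{cai.fukasawa}. Our optimality condition parallels the equivalence theorem of experimental design \cite{kiefer}. Shadow prices are a standard route to lower bounds \cite{kallsen.mk}, and the reduction to a local Brownian problem is a variant of the one in \cite{cai.al,possamai.al}. The order $\sqrt{\ln m}$ is suggested by the $K$-convexity constant of $\ell_1^m$, see \cite{pisier}, although that theory requires square-integrable trading rates, which singular controls do not have.

Section~\ref{sec:model} sets up the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:examples} discusses examples. The proofs are in Appendix~\ref{sec:proofs}.

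\paragraph{Notation} We write $|x|$, $|x|_1$, $|x|_\infty$ for the usual norms, $\langle x,y\rangle$ for the inner product, and $|x|_M^2=x^\top Mx$. The order on symmetric matrices is $\preceq$, the rows of a matrix $\beta$ are $\beta^i$, and $\|\beta\|_{2,1}=\sum_i|\beta^i|$. For a process $L$ of finite variation, $\|L\|_t$ is the sum of the total variations of its components on $(0,t]$. The standard deviation is $\sd$. The constant $C$ may change from line to line. It is absolute, except in Section~\ref{ss:reduction}.

\section{Model}\label{sec:model}

\subsection{Market}

We work in the market of \cite{elm}. There is a safe asset with constant price. The $m$ risky assets and a state variable $Y\in\R^{d}$ follow
\[
\frac{dS^i_t}{S^i_t}=\mu^i(Y_t)dt+\sigma^i(Y_t)dB_t,\qquad dY_t=\mu_Y(Y_t)dt+\sigma_Y(Y_t)dB_t,
\]
where $B$ is a Brownian motion of any finite dimension on a filtered probability space satisfying the usual conditions.

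\begin{myassump}\label{ass:1}
The functions $\mu,\sigma,\mu_Y,\sigma_Y$ belong to $C_b^2(\R^d)$, and $\Sigma=\sigma\sigma^\top$ is uniformly elliptic.
\end{myassump}

\subsection{Frictionless Optimization}

An investor with risk aversion $\gamma>0$ and horizon $T$ evaluates a wealth process $V$ by
\begin{equation}\label{eq:criterion}
\E\left[\int_0^T\frac{dV_t}{V_{t-}}-\frac\gamma2\int_0^T\frac{d[V]_t}{V_{t-}^2}\right].
\end{equation}
Without costs, the optimal risky weights are the Merton portfolio $w^*=\Sigma^{-1}\mu/\gamma$.

\begin{myassump}\label{ass:2}
The function $w^*$ takes values in a compact subset of the interior of the simplex $\{w\ge0:\sum_iw^i\le1\}$.
\end{myassump}

Let $\tilde\sigma=(\nabla w^*)\sigma_Y$ be the diffusion coefficient of $w^*(Y)$, and set
\begin{equation}\label{eq:beta}
\beta=\tilde\sigma-\big(\diag(w^*)-w^*w^{*\top}\big)\sigma,\qquad \Gamma=\beta\beta^\top,\qquad Q=\frac\gamma2\Sigma .
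\end{equation}
These are bounded Lipschitz functions of the state. The matrix $\Gamma$ is the rate at which an untraded portfolio diffuses away from its target, and $Q$ prices the resulting gap.

\subsection{Introducing Transaction Costs}

Each trade now costs a fraction $\vep$ of its value. A strategy is an adapted c\`adl\`ag process $L$ of finite variation with $L_0=0$, where $dL^i$ is the purchase of asset $i$ as a fraction of wealth. The risky positions $V^i$ and total wealth $V$ satisfy
\[
dV^i_t=V^i_{t-}\frac{dS^i_t}{S^i_t}+V_{t-}dL^i_t,\qquad dV_t=\sum_{i=1}^mV^i_{t-}\frac{dS^i_t}{S^i_t}-\vep V_{t-}d\|L\|_t .
\]
The weights $w^i=V^i/V$ start at $w^*(Y_0)$. Fix any $\bar w\ge1$. A strategy is \emph{admissible} if $V>0$ and $|w|_1\le\bar w$. Its \emph{gap} is $X=w^*(Y)-w$. Its \emph{loss} $\mathcal L^\vep$ is the amount by which \eqref{eq:criterion} falls short of the frictionless optimum.

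\begin{mydef}\label{def:rule}
A \emph{scheduled rule} consists of $h>0$, $n\in\mathbb N$, and $\R^m$-valued functions $f_j(y;\xi_1,\dots,\xi_j)$, $0\le j\le n$, with $f_0=f_n=0$. These are continuous in $y$, Lipschitz in $\xi$ uniformly in $y$, and bounded at $\xi=0$. Trades take place at the multiples of $\tau=\vep^{2/3}h$, grouped into cycles of $n$ dates. In the cycle starting at time $s$, let
\[
\xi_j=\vep^{-1/3}\big(X_{(s+j\tau)-}-X_{s+(j-1)\tau}\big)
\]
be the rescaled drift of the gap over the $j$-th period. At time $s+j\tau$ the weights are reset to
\[
w^*(Y_{s+j\tau})-\vep^{1/3}f_j(Y_s;\xi_1,\dots,\xi_j),
\]
or to $w^*(Y_{s+j\tau})$ if this point is outside the simplex. The rule is \emph{linear} if every $f_j(y;\cdot)$ is linear.
\end{mydef}

For $n=1$ this is full rebalancing at a constant frequency. A nonlinear rule on a fine grid can skip dates depending on market moves, and so imitate a no-trade region. The linear rules are the ones that are time-based in substance: both the dates and the proportions to be traded are fixed when the cycle begins.

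\section{Main Results}\label{sec:results}

For small costs, the problem reduces to tracking a Brownian motion with frozen coefficients.

\begin{mydef}\label{def:cycle}
Let $Q,\Gamma\succeq0$ and let $W$ be a Brownian motion with covariance matrix $\Gamma$. A \emph{cycle} consists of $h>0$, $n\in\mathbb N$, and Lipschitz functions $x_j=f_j(\xi_1,\dots,\xi_j)$ of the increments $\xi_j=W_{jh}-W_{(j-1)h}$, with $x_0=x_n=0$. Its trades are $U_j=x_{j-1}+\xi_j-x_j$, and its gap is $\bar X_t=x_j+W_t-W_{jh}$ for $t\in[jh,(j+1)h)$. Its cost rate is $J=\DE+\TAC$, where
\[
\DE=\frac1{nh}\E\int_0^{nh}|\bar X_t|_Q^2dt,\qquad \TAC=\frac1{nh}\sum_{j=1}^n\E|U_j|_1 .
\]
We write $a_*=a_*(Q,\Gamma)$ for the infimum of $J$ over all cycles.
\end{mydef}

We evaluate such quantities at a state $y$ by inserting $Q(y)$ and $\Gamma(y)$.

\begin{myprop}\label{prop:reduction}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}:
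\begin{enumerate}
\item[(i)] For each scheduled rule, $\lim_{\vep\downarrow0}\vep^{-2/3}\mathcal L^\vep=\E\int_0^TJ(Y_t;f(Y_t;\cdot))dt$.
\item[(ii)] With the infimum taken over all admissible strategies, $\lim_{\vep\downarrow0}\vep^{-2/3}\inf\mathcal L^\vep=\E\int_0^Ta_*(Y_t)dt$.
\end{enumerate}
\end{myprop}

\begin{proof} See Section~\ref{ss:reduction}. \end{proof}

Cycles with $n=1$ have $J=\frac h2\tr(Q\Gamma)+\sqrt{2/(\pi h)}\,\|\beta\|_{2,1}$. Minimizing over $h$ gives the loss rate found in \cite{elm}:
\[
\afull=\frac32\Big(\frac2\pi\|\beta\|_{2,1}^2\tr(Q\Gamma)\Big)^{1/3}.
\]
To describe the best linear rule, let $D$ range over the diagonal matrices with positive entries. Let
\[
P(D)=D^{-1/2}\big(D^{1/2}QD^{1/2}\big)^{1/2}D^{-1/2}
\]
be the positive semidefinite solution of $PDP=Q$, and define
\begin{equation}\label{eq:program}
\alin=\inf_D\Big\{\tr\big(\Gamma P(D)\big)+\frac{\tr D}{2\pi}\Big\}
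=\frac32\Big(\frac{\Psi^2}\pi\Big)^{1/3},\qquad \Psi=\inf_{\tr D=1}\tr\big(\Gamma P(D)\big).
\end{equation}
The two expressions agree because $P(cD)=c^{-1/2}P(D)$.

\begin{mythm}\label{thm:linear}
Let $Q\succ0$. The infimum of $J$ over linear cycles is $\alin$, and $\alin\le2^{-1/3}\afull$. If $\Gamma\succ0$, the first program in \eqref{eq:program} is strictly convex and has a unique minimizer $D$. With $K=DP(D)$, the cost of the cycle
\begin{equation}\label{eq:rule}
x_j=e^{-hK}(x_{j-1}+\xi_j),\qquad 1\le j<n,
\end{equation}
tends to $\alin$ as first $n\to\infty$ and then $h\downarrow0$. For singular $\Gamma$, the same holds if $K$ is computed from $\Gamma+\eta I$ and finally $\eta\downarrow0$.

Under Assumptions~\ref{ass:1} and~\ref{ass:2}, the infimum of $\lim_{\vep\downarrow0}\vep^{-2/3}\mathcal L^\vep$ over linear scheduled rules is $\E\int_0^T\alin(Y_t)dt$. It is approached by using \eqref{eq:rule} in each state.
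\end{mythm}

\begin{proof} See Section~\ref{ss:linear}. \end{proof}

The rule \eqref{eq:rule} closes the fraction $I-e^{-hK}$ of the current gap on each date. Each eigenvector of $K$ is a basket with its own rebalancing speed. In the limit, the turnover rate of asset $i$ is $D_{ii}/\pi$. Since $K^2=DQ$, this gives the identity in the introduction.

We now compare $\alin$ with $a_*$. Let $\nu(\Sigma)$ be the infimum of $b\kappa$ over all $b,\kappa$ for which
\begin{equation}\label{eq:blocks}
M\preceq\Sigma\preceq\kappa M
\end{equation}
for a matrix $M$ that is block diagonal with respect to some partition of the assets into groups of size at most $b$. Then $\nu\le m$, and $\nu$ is also at most the condition number of the correlation matrix.

\begin{mythm}\label{thm:main}
There is an absolute constant $C$ such that, for all $m$, $\Sigma\succ0$ and $\Gamma\succeq0$,
\begin{equation}\label{eq:main}
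a_*\le\alin\le\Big(\frac4\pi\ln\nu+C\ln\ln3\nu\Big)^{1/3}a_*,\qquad \nu=\nu(\Sigma)\le m.
\end{equation}
If $m\le500$, then $\alin\le2.97\,a_*$.
\end{mythm}

\begin{proof} See Sections~\ref{ss:freeze} and~\ref{ss:main}. \end{proof}

By Proposition~\ref{prop:reduction} and Theorem~\ref{thm:linear}, the bounds in terms of $m$ carry over to the leading-order losses in every market satisfying Assumptions~\ref{ass:1} and~\ref{ass:2}.

Stock returns are often described by a few large eigenvalues and a well-conditioned remainder \cite{chamberlain.rothschild}. The condition number then grows with $m$, but the ratio hardly does.

\begin{mythm}\label{thm:factor}
Let $\lambda_1\ge\dots\ge\lambda_m>0$ be the eigenvalues of $\Sigma$. For all $\Gamma\succeq0$ and $0\le r<m$,
\[
\alin\le C\Big(r+\ln\frac{\lambda_{r+1}}{\lambda_m}+\ln\ln3m\Big)^{1/3}a_*,
\]
with an absolute constant $C$.
\end{mythm}

\begin{proof} See Section~\ref{ss:factor}. \end{proof}

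We do not know whether the term $\ln\ln3m$ is needed. The leading constant in Theorem~\ref{thm:main} and the order in $r$ in Theorem~\ref{thm:factor} cannot be improved.

\begin{mythm}\label{thm:sharp}
There are Black-Scholes markets with equal Merton weights, satisfying Assumptions~\ref{ass:1} and~\ref{ass:2}, with the following properties.
\begin{enumerate}
\item[(i)] For each $m$, a market with $m$ assets and $(\alin/a_*)^3\ge(4/\pi-o(1))\ln m$ as $m\to\infty$.
\item[(ii)] For each $r\ge1$, a market with $m=2r3^r$ assets, $\lambda_{r+1}=\lambda_m$, and $(\alin/a_*)^3\ge r/7$.
\end{enumerate}
\end{mythm}

\begin{proof} See Section~\ref{ss:sharp}. \end{proof}

In the local tracking problem, the guarantee even survives against a competitor who knows the future path of the target. Let $a_{\mathrm{pf}}$ be the infimum of $J$ when each $x_j$ in Definition~\ref{def:cycle} may depend on all of $\xi_1,\dots,\xi_n$.

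\begin{myprop}\label{prop:foresight}
The upper bound in \eqref{eq:main} holds with $4^{1/3}a_{\mathrm{pf}}$ in place of $a_*$.
\end{myprop}

\begin{proof} See Section~\ref{ss:main}. \end{proof}

\section{Examples and Implications}\label{sec:examples}

\subsection{Single Asset}

For $m=1$ we have $\alin=\frac32(Q\Gamma^2/\pi)^{1/3}=2^{-1/3}\afull$. The optimal no-trade interval has the loss rate $(9Q\Gamma^2/16)^{1/3}$, see \cite{kallsen.mk,elm}. Partial rebalancing therefore lowers the ratio $(12/\pi)^{1/3}\approx1.56$ of \cite{elm} to $(6/\pi)^{1/3}\approx1.24$.

\subsection{Two Risky Assets}

If $Q$ is diagonal, then \eqref{eq:program} separates and
\[
\alin=\frac32\sum_i\big(Q_{ii}\Gamma_{ii}^2/\pi\big)^{1/3}.
\]
Take a Black-Scholes market with $\sigma=\diag(1,v)$ and $w^*=(1/4,v^{-3/2})$, and let $v\to\infty$. By \eqref{eq:beta}, $|\beta^1|$ is of order $1$ and $|\beta^2|$ is of order $v^{-1/2}$. Hence $\alin$ stays bounded, whereas $\afull$ is of order $v^{1/3}$. Full rebalancing at a common frequency thus has no bounded guarantee for any $m\ge2$. The small volatile position needs frequent attention, and a common frequency imposes the same turnover pattern on the large one.

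\subsection{Many Risky Assets}

\paragraph{Equicorrelated assets} Consider a Black-Scholes market with equal volatilities, a common correlation $\varrho>0$, and equal Merton weights with sum $\bar\pi<1$. By symmetry and uniqueness, the optimal $D$ is a multiple of the identity, so $K$ is proportional to $\Sigma^{1/2}$. Put $\ell=(1+(m-1)\varrho)/(1-\varrho)$ and $c=(1-\bar\pi)^2$. The market basket is rebalanced $\sqrt\ell$ times as fast as the long-short baskets, and
\[
\Big(\frac{\afull}{\alin}\Big)^3=2\,\frac{(c\ell+m-1)(c\ell^2+m-1)}{(c\ell^{3/2}+m-1)^2}.
\]
For $m=500$, $\varrho=0.3$ and $\bar\pi=0.9$, the two speeds differ by a factor of about $15$, and the loss is about one third smaller than with full rebalancing.

\paragraph{Pasted no-trade regions} In the simulations of \cite{elm}, univariate no-trade intervals applied asset by asset beat full rebalancing. They can be far behind the linear rule. In the local problem, let $\Gamma=I$ and $Q=\one\one^\top+I/m$, so that close substitutes have independently moving targets. With symmetric intervals the gaps are independent and centered. The off-diagonal entries of $Q$ then drop out, and the cost is at least $(9/16)^{1/3}m$. On the other hand, $D=I/m$ gives $\Psi\le\sqrt m\tr Q^{1/2}\le3m$, so $\alin$ is of order at most $m^{2/3}$. Pasting loses a factor of order $m^{1/3}$ here, because it never lets the deviations of substitutes offset each other on purpose.

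\appendix

\section{Proofs}\label{sec:proofs}

We use the following elementary properties of cycles.
\begin{itemize}
\item We have $\DE=\frac1n\sum_{j<n}\E|x_j|_Q^2+\frac h2\tr(Q\Gamma)$, and $J$ is convex in $f$. By density, $a_*$ is unchanged if the $x_j$ are merely square integrable.
\item For fixed Lipschitz functions $f_j$, the cost $J$ is continuous in $(h,Q,\Gamma)$. So $a_*$ is upper semicontinuous, and rational $h$ suffice.
\item Inserting dates on which nothing is traded, or repeating a cycle, leaves $\DE$ and $\TAC$ unchanged.
\item Replacing $(Q,\Gamma)$ by $(\alpha Q,\alpha'\Gamma)$ multiplies $a_*$ and $\alin$ by $(\alpha\alpha'^2)^{1/3}$. For $a_*$, rescale the gap by $c=(\alpha'/\alpha)^{1/3}$ and $h$ by $c^2/\alpha'$.
\end{itemize}
Moreover, $\alin$ is increasing in $\Gamma$, and also in $Q$ because the square root is operator monotone. Hence a bound $J\ge c(Q)\alin$ for a class of cycles need only be proved for $\Gamma\succ0$: apply it to $\Gamma+\eta I$ and let $\eta\downarrow0$.

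\subsection{Proof of Proposition~\ref{prop:reduction}}\label{ss:reduction}

Here $C$ may depend on the market, on $\bar w$, and on the scheduled rule under consideration.

\emph{Step 1: Dynamics.} Set $d\Lambda_t=dL_t+\vep w_td\|L\|_t$, with $w_t$ the weights after the trade. It\^o's formula gives
\begin{equation}\label{eq:gap}
dX_t=\alpha_tdt+\big(\beta(Y_t)+R_t\big)dB_t-d\Lambda_t,\qquad |\alpha_t|\le C,\quad |R_t|\le C|X_t| .
\end{equation}
Indeed, the diffusion coefficient of $w$ is $(\diag(w)-ww^\top)\sigma$, which is Lipschitz on $\{|w|_1\le\bar w\}$. Completing the square in \eqref{eq:criterion},
\[
\mathcal L^\vep=\E\Big[\int_0^T|X_t|^2_{Q(Y_t)}dt+\vep\|L\|_T+\frac{\gamma\vep^2}2\sum_{t\le T}|\Delta L_t|_1^2\Big].
\]
Since the weights are bounded, $d\|\Lambda\|$ lies between $(1\pm\vep\bar w)d\|L\|$, and the jumps of $L$ are bounded. Uniformly over admissible strategies, therefore,
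\begin{equation}\label{eq:loss}
\mathcal L^\vep=(1+O(\vep))\,\E\Big[\int_0^T|X_t|^2_{Q(Y_t)}dt+\vep\|\Lambda\|_T\Big].
\end{equation}
Scheduled rules are admissible for small $\vep$. Their weights stay in the simplex, and the equation $\Delta L+\vep w|\Delta L|_1=w-w_-$ for each trade is solved by contraction.

\emph{Step 2: Scheduled rules.} Consider a cycle starting at $s$, so that $X_s=0$. By \eqref{eq:gap}, the $\xi_j$ are bounded in $L^4$, and $X_t$ is $O(\vep^{1/3})$ in $L^4$ throughout the cycle. The same is true of $\beta(Y_t)-\beta(Y_s)$ and $Q(Y_t)-Q(Y_s)$. Thus $\xi_j$ differs from $\vep^{-1/3}\beta(Y_s)(B_{s+j\tau}-B_{s+(j-1)\tau})$ by $O(\vep^{1/3})$ in $L^2$, and likewise for increments over part of a period.

By Assumption~\ref{ass:2}, the simplex can only be left if $|f_j|\ge\vep^{-1/3}/C$. This changes $f_j$ by $O(\vep^{1/3})$ in $L^2$. The contribution of the cycle to the expectation in \eqref{eq:loss} is therefore
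\[
\vep^{2/3}n\tau\big(\E J(Y_s;f(Y_s;\cdot))+O(\vep^{1/3})\big).
\]
An incomplete last cycle contributes $O(\vep^{4/3})$. The function $y\mapsto J(y;f(y;\cdot))$ is bounded and continuous, so summation gives (i).

\emph{Step 3: Upper bound in (ii).} An infimum of continuous functions on a separable metric space is the infimum of countably many of them. So $a_*=\inf_lJ_l$, where the $J_l$ are the costs of cycles with rational $h$. By inserting dates and repeating, the first $k$ of these cycles can be given the same $(h,n)$. Average them with weights proportional to $(\min_{l'\le k}J_{l'}(y)+1/k-J_l(y))^+$. This is a scheduled rule, and by convexity its cost is at most $\min_{l\le k}J_l(y)+1/k$. Apply (i) and let $k\to\infty$.

\emph{Step 4: Lower bound in (ii).} Take admissible strategies with $\mathcal L^\vep=O(\vep^{2/3})$. Then $\E\int_0^T|X_t|^2dt=O(\vep^{2/3})$. Fix $h,n$, and for $t\le T-n\tau$ put
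\[
\xi_j=\vep^{-1/3}\beta(Y_t)(B_{t+j\tau}-B_{t+(j-1)\tau}),\qquad
\hat x_j=\sum_{l\le j}\xi_l+\vep^{-1/3}(X_t-\Lambda_{t+j\tau}+\Lambda_t).
\]
By \eqref{eq:gap}, $\hat x_j=\vep^{-1/3}(X_{t+j\tau}-e_{t,j})$, where $\E|e_{t,j}|^2\le Cn^2\tau^2+C\int_t^{t+n\tau}\E|X_s|^2ds$. Hence
\begin{equation}\label{eq:err}
\int_0^{T-n\tau}\E|e_{t,j}|^2dt=O(\vep^{4/3}).
\end{equation}
For $0<j<n$, let $x_j=\E[\hat x_j|Y_t,\xi_1,\dots,\xi_n]$. This depends only on $Y_t,\xi_1,\dots,\xi_j$, because later Brownian increments are independent of $\mathcal F_{t+j\tau}$. Given $Y_t$, it defines a square-integrable cycle. By Jensen's inequality,
\[
\E a_*(Y_t)\le\frac1n\sum_{j<n}\E|\hat x_j|^2_{Q(Y_t)}+Ch+\frac1{nh}\E\Big[\vep^{-1/3}\big(\|\Lambda\|_{t+n\tau}-\|\Lambda\|_t\big)+|\hat x_0|_1+|\hat x_n|_1\Big].
\]
Integrate this over $t\le T-n\tau$. The term involving $\Lambda$ contributes at most $\vep^{1/3}\E\|\Lambda\|_T$. The last two terms contribute at most $C'/(nh)+o(1)$, with $C'$ independent of $n$ and $h$.

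In the first sum, \eqref{eq:err} allows us to replace $\hat x_j$ by $\vep^{-1/3}X_{t+j\tau}$. We may also replace $Q(Y_t)$ by $Q(Y_{t+j\tau})$, since $X$ is bounded and $\Pb(|Q(Y_t)-Q(Y_{t+j\tau})|>\vep^{1/6})$ decays faster than any power of $\vep$. With \eqref{eq:loss}, we obtain
\[
\E\int_0^Ta_*(Y_t)dt\le\liminf_{\vep\downarrow0}\vep^{-2/3}\mathcal L^\vep+Ch+\frac{C'}{nh}.
\]
Let $n\to\infty$ and then $h\downarrow0$. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}\label{ss:linear}

Let $Q,\Gamma\succ0$. We also have $P(D)=Q^{1/2}N^{-1/2}Q^{1/2}$ with $N=Q^{1/2}DQ^{1/2}$, and
\[
N^{-1/2}=\frac1\pi\int_0^\infty(N+sI)^{-1}s^{-1/2}ds.
\]
The second derivative of $N^{-1}$ in a direction $H\ne0$ is the nonzero positive semidefinite matrix $2N^{-1}HN^{-1}HN^{-1}$. So the objective in \eqref{eq:program} is strictly convex. It tends to infinity when an entry of $D$ tends to $0$ or $\infty$, locally uniformly in $(Q,\Gamma)$. Thus there is a unique minimizer, which depends continuously on $(Q,\Gamma)$.

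For any $D$, the matrix $K=DP$ is similar to $P^{1/2}DP^{1/2}\succ0$. Extend $W$ to negative times and let
\[
X^\circ_t=\int_{-\infty}^te^{-K(t-s)}dW_s .
\]
Its covariance matrix $\Xi$ solves $K\Xi+\Xi K^\top=\Gamma$. Define the trading rate $u=KX^\circ$, the shadow price $p=2PX^\circ$, and $g=2QX^\circ$. Since $PK=Q$,
\begin{equation}\label{eq:dyn}
dX^\circ=dW-u\,dt,\qquad p+\int_0^\cdot g\,dt\ \text{ is a martingale}.
\end{equation}

\begin{mylemma}\label{lem:shadow}
For each $z>0$, there is a multiple of the minimizer $D$ for which, with $q=\E|X^\circ_0|_Q^2$,
\[
\sd(p^i)=\frac1z\ \text{ for all }i,\qquad q=\frac{\alin}3\Big(\frac\pi{2z^2}\Big)^{1/3},\qquad \E\langle p,u\rangle=2q,\qquad \sum_i\sd(u^i)=2qz.
\]
The minimizer itself corresponds to $z=\sqrt{\pi/2}$.
\end{mylemma}

\begin{proof}
Let $P'$ be the derivative of $P$ in $D_{ii}$. Differentiating $PDP=Q$ gives $P'K+K^\top P'=-Pe_ie_i^\top P$. Therefore
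\[
\tr(\Gamma P')=\tr\big(\Xi(P'K+K^\top P')\big)=-(P\Xi P)_{ii}.
\]
At the minimizer, $(P\Xi P)_{ii}=1/(2\pi)$, that is, $\sd(p^i)=\sqrt{2/\pi}$. Then $q=\tr(DP\Xi P)=\tr D/(2\pi)$ and $\tr(\Gamma P)=2\tr(PK\Xi)=2q$, so $\alin=3q$.

Multiplying $D$ by $c$ multiplies $q$ by $c^{-1/2}$ and $\sd(p^i)$ by $c^{-3/4}$. This gives the first two identities. The third follows from $PK=Q$. Finally, $u=Dp/2$ shows that $2q=\tr D/(2z^2)$ and $\sum_i\sd(u^i)=\tr D/(2z)$.
\end{proof}

Given a cycle, repeat it up to a time $S$, and let $L$ be the sum of its trades, so that $\bar X=W-L$. Write $\bar\E$ for expectation combined with averaging over $[0,S]$. Then
\[
Z:=X^\circ-\bar X=X_0^\circ+L-\int_0^\cdot u\,dt
\]
has finite variation. By Lemma~\ref{lem:shadow} and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:dual}
\bar\E\langle g,Z\rangle+\E\langle p,u\rangle=4q-2\bar\E\langle QX^\circ,\bar X\rangle\ge4q-2\sqrt{q\DE}.
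\end{equation}
All our lower bounds come from estimating the left-hand side by the transaction costs.

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
\emph{Lower bound.} Take a linear cycle and $z=\sqrt{\pi/2}$. Apply the product rule to $\langle p,Z\rangle$. The boundary terms cancel in expectation, because $Z=X^\circ$ at times $0$ and $S$. So the left-hand side of \eqref{eq:dual} equals $S^{-1}\sum_j\E\langle p_{jh},U_j\rangle$. Each $U_j^i$ is centered Gaussian, whence
\[
\E[p^i_{jh}U_j^i]\le\sqrt{2/\pi}\,\sd(U^i_j)=\E|U_j^i|.
\]
Therefore $J\ge4q-2\sqrt{q\DE}+\DE\ge3q=\alin$.

\emph{Upper bound.} Under \eqref{eq:rule}, the pre-trade gap is a stable Gaussian autoregression. Its stationary covariance tends to $\Xi$ as $h\downarrow0$, and the last trade is negligible as $n\to\infty$. So $J$ tends to
\[
\tr(Q\Xi)+\sum_i\E|u^i|=q+\frac{\tr D}\pi=3q.
\]
If $K$ is computed from $\Gamma+\eta I$, the true stationary covariance is smaller. The limit is then at most $\alin(Q,\Gamma+\eta I)$, which decreases to $\alin(Q,\Gamma)$.

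For fixed $\eta>0$, the matrix $K$ is a continuous function of $(Q(y),\Gamma(y))$, and these pairs lie in a compact set on which $Q\succ0$. So \eqref{eq:rule} defines a linear scheduled rule, and the limits in $n$ and $h$ are uniform in $y$. The statement about scheduled rules follows from Proposition~\ref{prop:reduction}(i).

\emph{Comparison with $\afull$.} By continuity of $\afull$ and monotonicity of $\alin$, we may assume that $\beta$ has no zero row. For $D_{ii}=|\beta^i|/\|\beta\|_{2,1}$, the Cauchy-Schwarz inequality gives
\[
\Psi^2\le\tr(\beta^\top P\beta)^2\le\tr(\beta^\top D^{-1}\beta)\tr(\beta^\top PDP\beta)=\|\beta\|_{2,1}^2\tr(Q\Gamma).\qedhere
\]
\end{proof}

\subsection{Excursions of the Shadow Price}\label{ss:freeze}

If $|p|_\infty$ were bounded by $c$, the left-hand side of \eqref{eq:dual} would be at most $c\TAC$. The next lemma shows that a bound with high probability is almost as good. The idea is to suspend the strategy during excursions and to catch up afterwards. Catching up costs little more than the omitted trades, and the suspension has little effect on the gap. For $0<\delta\le1/4$, put
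\[
\omega=\omega(\delta)=2\sqrt{\delta\ln(2/\delta)} .
\]

\begin{mylemma}\label{lem:freeze}
Let $(p,g,u)$ be a centered, stationary, continuous Gaussian process in $(\R^b)^3$, adapted to a filtration in which $p+\int_0^\cdot g\,dt$ is a martingale. Let $S$ be a multiple of $h$. Let $L$ be adapted, square integrable, right continuous, and constant between multiples of $h$, with $L_0=0$. Let $Z=Z_0+L-\int_0^\cdot u\,dt$ with $Z_0\in L^2(\mathcal F_0)$. Suppose that $M\succ0$ and $c,\zeta>0$ satisfy
\[
\Pb(|p_0|_\infty>c)\le\delta\le1/4,\qquad \bar\E|Z|_M^2\le\zeta^2 .
\]
Then
\begin{align*}
\bar\E\langle g,Z\rangle+\E\langle p_0,u_0\rangle\le{}&c\,\frac{\E\|L\|_S}S+4\omega\zeta\big(\E|g_0|^2_{M^{-1}}\big)^{1/2}+4c\,\omega^2\sum_i\sd(u^i)\\
&+\frac1S\Big(c\,\E|Z_0|_1+\frac\zeta{\sqrt\delta}\,\E|p_0|_{M^{-1}}\Big).
\end{align*}
\end{mylemma}

\begin{proof}
\emph{Step 1: A Gaussian estimate.} If $G$ is a centered Gaussian vector and $\Pb(E)\le\delta$, then
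\begin{equation}\label{eq:gauss}
\E\big[|G|^2\one_E\big]\le\omega^2\,\E|G|^2 .
\end{equation}
Indeed, $\chi=|G|^2/\E|G|^2$ is a convex combination of squared standard normal variables, so $\E e^{\chi/4}\le\sqrt2$. Jensen's inequality gives $\E[\chi|E]\le4\ln(2/\Pb(E))$, and $x\ln(2/x)$ increases on $(0,1/4]$.

\emph{Step 2: The suspended strategy.} By continuity we may assume $\bar\E|Z|_M^2<\zeta^2$. Choose a grid $t_j=jS/N$ that contains the multiples of $h$. Let $\E_N$ and $\Pb_N$ include averaging over $j\in\{0,\dots,N-1\}$. As $L$ is constant on $[t_j,t_{j+1})$, we have $\E_N|Z_{t_j}|_M^2\le\zeta^2$ for large $N$. With $H=\zeta/\sqrt\delta$, the events
\[
E_1=\{|p_{t_j}|_\infty>c\},\qquad E_2=\{|Z_{t_j}|_M>H\}
\]
both have $\Pb_N$-probability at most $\delta$.

Call the date $j$ \emph{bad} if one of them occurs, and \emph{good} otherwise. Let $\tilde Z_j$ be the value of $Z$ at the last good date up to $j$, and zero if there is none. This process is adapted, $|\tilde Z_j|_M\le H$, and
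\[
|Z_{t_j}-\tilde Z_j|_M\le(|Z_{t_j}|_M+H)(\one_{E_1}+\one_{E_2}).
\]
By stationarity, \eqref{eq:gauss} applies to $M^{-1/2}g_{t_j}$ under $\Pb_N$. The Cauchy-Schwarz inequality then gives
\begin{equation}\label{eq:f1}
\E_N\langle g_{t_j},Z_{t_j}-\tilde Z_j\rangle\le2\,\omega\big(\E|g_0|^2_{M^{-1}}\big)^{1/2}(\zeta+H\sqrt\delta)=4\omega\zeta\big(\E|g_0|^2_{M^{-1}}\big)^{1/2}.
\end{equation}

\emph{Step 3: Summation by parts.} With $\tilde Z_{-1}=0$, the martingale property yields
\begin{equation}\label{eq:f2}
\E\sum_{j<N}\Big\langle\int_{t_j}^{t_{j+1}}g\,dt,\tilde Z_j\Big\rangle=\E\sum_{j<N}\langle p_{t_j},\tilde Z_j-\tilde Z_{j-1}\rangle-\E\langle p_S,\tilde Z_{N-1}\rangle .
\end{equation}
The last term is at most $H\E|p_0|_{M^{-1}}$ in absolute value.

Put $v_0=0$ and $v_j=\int_{t_{j-1}}^{t_j}u\,dt$. The process $\tilde Z$ moves only on good dates. If $j$ is good and $l$ is the preceding good date, then
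\[
\tilde Z_j-\tilde Z_{j-1}=L_{t_j}-L_{t_l}-v_j-\sum_{l<i<j}v_i,
\]
and all dates in the last sum are bad. On the first good date, the same holds with $-Z_0$ in place of $L_{t_l}$ and the sum taken over all earlier dates. Since $|p_{t_j}|_\infty\le c$ on good dates, we have pathwise
\begin{equation}\label{eq:f3}
\sum_{j<N}\langle p_{t_j},\tilde Z_j-\tilde Z_{j-1}\rangle\le c\big(|Z_0|_1+\|L\|_S\big)-\sum_{j<N}\langle p_{t_j},v_j\rangle+\sum_{j\text{ bad}}\big(c|v_j|_1+|\langle p_{t_j},v_j\rangle|\big).
\end{equation}

\emph{Step 4: Conclusion.} Insert \eqref{eq:f3} into \eqref{eq:f2} and divide by $S$. The processes $g$ and $u$ are stationary and continuous in $L^2$. Up to an error that vanishes as $N\to\infty$, we may thus replace $v_j$ by $u_{t_j}S/N$ and $\int_{t_j}^{t_{j+1}}g\,dt$ by $g_{t_j}S/N$.

It remains to bound the sum over bad dates. Since $\delta\le1/4$, we have $\sd(p^i)\le c$. For $E\in\{E_1,E_2\}$, estimate \eqref{eq:gauss} gives
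\[
\E_N\big[\one_E(c+|p^i_{t_j}|)|u^i_{t_j}|\big]\le(c\sqrt\delta+c\,\omega)\,\omega\sd(u^i)\le2c\,\omega^2\sd(u^i).
\]
Add \eqref{eq:f1}, and note that $\E_N\langle g_{t_j},Z_{t_j}\rangle\to\bar\E\langle g,Z\rangle$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:foresight}}\label{ss:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:linear} gives $a_*\le\alin$. For the other inequality, let $\Gamma\succ0$ and take any cycle. Rescale $M$ in \eqref{eq:blocks} so that $M\preceq Q\preceq\kappa M$. Choose $z>0$ and $\delta\le1/4$ with $b\,\Pb(|G|>z)\le\delta$ for a standard normal $G$, and use the processes of Lemma~\ref{lem:shadow}.

Apply Lemma~\ref{lem:freeze} to the coordinates in each group $I$, with $c=1$, the corresponding block $M_I$ of $M$, and
\[
\zeta_I=\big(\E|X^{\circ,I}|^2_{M_I}\big)^{1/2}+\big(\bar\E|\bar X^I|^2_{M_I}\big)^{1/2}.
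\]
This does not depend on the number of repetitions of the cycle, so the last term in the lemma vanishes as $S\to\infty$. We have
\[
\sum_I\zeta_I^2\le(\sqrt q+\sqrt{\DE})^2,\qquad \E|g|^2_{M^{-1}}\le\kappa\,\E|g|^2_{Q^{-1}}=4\kappa q.
\]
Sum over the groups and use \eqref{eq:dual}. With $e=4\omega\sqrt\kappa$,
\begin{equation}\label{eq:sum}
4q-2\sqrt{q\DE}\le\TAC+2e\big(q+\sqrt{q\DE}\big)+8z\omega^2q .
\end{equation}
Since $2(1+e)\sqrt{q\DE}\le\DE+(1+e)^2q$, it follows that $J\ge(3-4e-e^2-8z\omega^2)q$. That is,
\begin{equation}\label{eq:explicit}
a_*\ge\Big(\frac\pi{2z^2}\Big)^{1/3}\Big(1-\frac{16}3\omega\sqrt\kappa-\frac{16\kappa+8z}3\omega^2\Big)\alin .
\end{equation}

For $m\le500$, take $b=m$, $\kappa=1$, $z=6$ and $\delta=10^{-6}$. This is allowed because $\Pb(|G|>6)<2\cdot10^{-9}$. Then $\omega<0.00762$, the second bracket in \eqref{eq:explicit} exceeds $0.958$, and $(72/\pi)^{1/3}<2.841$. Hence $\alin\le2.97\,a_*$.

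In general, put $\ell=\ln(3b\kappa)>1$, $\delta=1/(C_0\kappa\ell^4)$, and
\[
z^2=2\ln(b/\delta)=2\ln(b\kappa)+8\ln\ell+2\ln C_0 .
\]
Then $\kappa\omega^2\le C\ell^{-3}\ln(2C_0)/C_0$ and $z\omega^2\le C\ell^{-5/2}(\ln2C_0)^{3/2}/C_0$. For a large absolute constant $C_0$, the second bracket in \eqref{eq:explicit} is therefore at least $1-1/(2\ell)$. Thus
\[
(\alin/a_*)^3\le\frac2\pi z^2\Big(1+\frac7\ell\Big)\le\frac4\pi\ln(b\kappa)+C\ln\ell .
\]
Now take the infimum over $b\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:foresight}]
Take $D$ from Lemma~\ref{lem:shadow} with $z/\sqrt2$ in place of $z$. Denote the corresponding stationary process by $X^-$, and let $X^+_t=\int_t^\infty e^{-K(s-t)}dW_s$. Then $X_t^-$ and $X_t^+$ are independent with the same law, and $dX^+=KX^+dt-dW$. Redefine
\[
X^\circ=\tfrac12(X^--X^+),\qquad p=P(X^-+X^+),\qquad u=\tfrac12Dp,\qquad g=2QX^\circ .
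\]
Then $dX^\circ=dW-u\,dt$ and $dp=-g\,dt$. So \eqref{eq:dyn} holds in the constant filtration generated by the whole path of $W$, to which anticipating cycles are adapted.

Moreover, $\sd(p^i)=1/z$, and $q=\E|X^\circ|_Q^2=\frac12\E|X^-|_Q^2=\frac13\alin(\pi/(8z^2))^{1/3}$. The identities $\E\langle p,u\rangle=2q$ and $\sum_i\sd(u^i)=2qz$ still hold. The preceding proof therefore applies, with $q$ smaller by the factor $4^{1/3}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:factor}}\label{ss:factor}

Let $\Gamma\succ0$ and $\kappa=\lambda_{r+1}/\lambda_m$. Capping the top $r$ eigenvalues gives $Q=Q_1+Q_2$, where $\lambda I\preceq Q_1\preceq\kappa\lambda I$ for some $\lambda>0$, and $Q_2\succeq0$ has rank at most $r$. Use the processes of Lemma~\ref{lem:shadow} with
\[
z^2=C_0(r+\ln\kappa+\ln\ln3m),
\]
where $C_0$ is a large absolute constant. We split the shadow price into a fast part, which has few degrees of freedom, and a slow part, which can be handled asset by asset.

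\emph{Step 1: The splitting.} Put $v_i^2=\E(Q_1X^\circ)_i^2+\kappa\lambda q/m$. Since $\E|Q_1X^\circ|^2\le\kappa\lambda q$, we have $\sum_iv_i^2\le2\kappa\lambda q$. Let $\theta_i$ be the power of two in $[zv_i,2zv_i)$. The $\theta_i$ take at most $N_0=2+\frac12\log_2(2m)$ distinct values. Define
\begin{align*}
p_i'&=2\big(Q_2(\theta_iI+K)^{-1}X^\circ\big)_i, & g_i'&=2(Q_2X^\circ)_i-\theta_ip_i',\\
p_i''&=p^i-p_i', & g_i''&=2(Q_1X^\circ)_i+\theta_ip_i'.
\end{align*}
Then $g=g'+g''$, and both $p'+\int g'dt$ and $p''+\int g''dt$ are martingales.

For $\theta>0$,
\[
\theta(\theta I+K)^{-1}X_0^\circ=\E\Big[\int_0^\infty\theta e^{-\theta s}X^\circ_sds\,\Big|\,\mathcal F_0\Big].
\]
So no linear functional of this vector has a larger variance than the same functional of $X_0^\circ$. From $Q_2=PK-Q_1$ we get
\[
p_i'=p^i-2\big(P\,\theta_i(\theta_iI+K)^{-1}X^\circ\big)_i-\frac2{\theta_i}\big(Q_1\,\theta_i(\theta_iI+K)^{-1}X^\circ\big)_i .
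\]
Consequently,
\[
\sd(p'_i)\le\frac2z+\frac{2v_i}{\theta_i}\le\frac4z,\qquad \sd(p''_i)\le\frac5z,\qquad \sd(g_i'')\le10v_i .
\]
It follows that $\E|g''|^2/\lambda\le200\kappa q$. As $\lambda I\preceq Q$, also $\E|g'|^2_{Q^{-1}}\le(2+\sqrt{200\kappa})^2q\le300\kappa q$.

\emph{Step 2: Tails.} The $p_i'$ that share a value of $\theta_i$ are linear functionals of one Gaussian vector of dimension at most $r$. So they are all bounded by $4|G|/z$ for one standard normal vector $G$ of dimension at most $r$. Since $\E e^{|G|^2/4}\le2^{r/2}$,
\[
\Pb(|p'|_\infty>\tfrac12)\le N_02^{r/2}e^{-z^2/256},\qquad \Pb(|p_i''|>\tfrac12)\le e^{-z^2/200}.
\]
For large $C_0$, both are at most $\delta=e^{-z^2/512}\le1/4$. Moreover, $\omega\sqrt\kappa$ and $z\omega^2$ tend to zero as $C_0\to\infty$, uniformly in $r,\kappa,m$.

\emph{Step 3: Conclusion.} Apply Lemma~\ref{lem:freeze} with $c=1/2$, once to $(p',g',u)$ with $M=Q$, and once to each $(p_i'',g_i'',u^i)$ with $M=\lambda$. Summing as in the derivation of \eqref{eq:sum},
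\[
4q-2\sqrt{q\DE}\le\TAC+C\omega\sqrt\kappa\big(q+\sqrt{q\DE}\big)+8z\omega^2q .
\]
For large $C_0$, this implies $J\ge2q=\frac23\alin(\pi/(2z^2))^{1/3}$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{ss:sharp}

\begin{mylemma}\label{lem:example}
Suppose that unit vectors $v_1,\dots,v_N\in\R^k$ satisfy $\max_j|\langle v_j,y\rangle|\ge s|y|$ for all $y$, where $s>0$. For every $m\ge2kN$ and $c<2/\pi$, there is a Black-Scholes market with $m$ assets and equal Merton weights in which $\lambda_{k+1}=\lambda_m$ and $(\alin/a_*)^3\ge cks^2$.
\end{mylemma}

\begin{proof}
\emph{Step 1: The market.} Complete each $v_j$ to an orthonormal basis. Let $V$ be the $m\times k$ matrix whose rows are these basis vectors and their negatives, padded with zeros. Then $V^\top\one=0$ and $V^\top V=2NI$.

Take $\sigma=(V,\eta I)$, $w^*=\one/(2m)$ and $\mu=\gamma\Sigma w^*$. By \eqref{eq:beta},
\[
Q=\frac\gamma2(VV^\top+\eta^2I),\qquad \Gamma=\frac{VV^\top}{4m^2}+\eta^2\big(\diag(w^*)-w^*w^{*\top}\big)^2.
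\]
Both decrease to multiples of $VV^\top$ as $\eta\downarrow0$. Recall that $\alin$ is monotone, $a_*$ is upper semicontinuous, and both scale in the same way. It therefore suffices to prove $(\alin/a_*)^3\ge2ks^2/\pi$ for $Q=VV^\top$ and $\Gamma=VV^\top/(2N)^2$, with $\alin$ given by \eqref{eq:program}. In this normalization, $V^\top W$ is a standard Brownian motion in $\R^k$.

\emph{Step 2: Linear rules.} Here $P(D)=V(V^\top DV)^{-1/2}V^\top$, so $\tr(\Gamma P(D))=\tr\big((V^\top DV)^{-1/2}\big)$. If $\tr D=1$, then $\tr(V^\top DV)\le1$, and Jensen's inequality gives $\Psi\ge k^{3/2}$. Hence $\alin^3\ge27k^3/(8\pi)$.

\emph{Step 3: A nonlinear rule.} By duality, the convex hull of the rows of $V$ contains the ball of radius $s$. So there is an odd measurable map $\Phi$ with $V^\top\Phi(y)=y$ and $|\Phi(y)|_1\le|y|/s$. For instance, take the shortest Euclidean vector among the solutions of least $\ell_1$-norm.

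Fix $\theta>0$ and $h<1/\theta$. Let $y_j=V^\top(x_{j-1}+\xi_j)$ be the factor exposure before the $j$-th trade, and trade $U_j=\theta h\,\Phi(y_j)$ for $j<n$. Then
\[
y_{j+1}=(1-\theta h)y_j+V^\top\xi_{j+1}
\]
is an ergodic Gaussian chain, with stationary covariance $I/(\theta(2-\theta h))$.

The last trade is $U_n=\sum_{j\le n}\xi_j-\sum_{j<n}U_j$. Since $\Phi$ is odd and grows linearly, the ergodic theorem and uniform integrability give $\E|U_n|_1=o(n)$. Letting $n\to\infty$ and then $h\downarrow0$,
\[
a_*\le\inf_{\theta>0}\Big\{\frac k{2\theta}+\frac1s\sqrt{\frac{k\theta}2}\Big\}=3\Big(\frac{k^2}{16s^2}\Big)^{1/3}.
\]
Together with Step 2, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For (ii), take $k=r$ and a $1$-net of the unit sphere with $N=3^r$ points, repeating points if necessary. Then $s=1/2$ is admissible in Lemma~\ref{lem:example}, and $1/(2\pi)>1/7$.

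For (i), we use the classical random covering of the sphere by caps, compare \cite{wyner}. Fix $0<\eta<1$ and put
\[
k=\lceil\ln^2m\rceil,\qquad N=\lfloor m/(2k)\rfloor,\qquad z^2=2(1-\eta)\ln m.
\]
Let $G_1,\dots,G_N$ be independent standard normal vectors in $\R^k$. The probability that some $|G_j|$ exceeds $(1+\eta)\sqrt k$ is at most $Ne^{-\eta^2k/2}$, which tends to zero as $m\to\infty$.

For a fixed unit vector $y$ and large $m$,
\[
\Pb\big(\max_j\langle G_j,y\rangle<z\big)\le\exp\big(-N\,\Pb(G_1^1\ge z)\big)\le\exp(-m^{\eta/2}).
\]
The sphere has a $1/k$-net with at most $(3k)^k$ points, and $(3k)^k\exp(-m^{\eta/2})\to0$. For large $m$ there is thus a realization for which the vectors $v_j=G_j/|G_j|$ satisfy the hypothesis of Lemma~\ref{lem:example} with
\[
s=\frac z{(1+\eta)\sqrt k}-\frac1k .
\]
Then $ks^2/\ln m\to2(1-\eta)/(1+\eta)^2$. As $\eta$ is arbitrary, (i) follows.
\end{proof}

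\begin{thebibliography}{99}
\small

\bibitem{ando.fukasawa} M.~Ando and M.~Fukasawa. When to efficiently rebalance a portfolio. arXiv:2308.08745, 2023.

\bibitem{bichuch.shreve} M.~Bichuch and S.~E. Shreve. Utility maximization trading two futures with transaction costs. \emph{SIAM J. Financial Math.}, 4, 2013.

\bibitem{brown.smith} D.~B. Brown and J.~E. Smith. Dynamic portfolio optimization with transaction costs: heuristics and dual bounds. \emph{Management Sci.}, 57, 2011.

\bibitem{cai.fukasawa} J.~Cai and M.~Fukasawa. Asymptotic replication with modified volatility under small transaction costs. \emph{Finance Stoch.}, 20, 2016.

\bibitem{cai.al} J.~Cai, M.~Rosenbaum, and P.~Tankov. Asymptotic lower bounds for optimal tracking: a linear programming approach. \emph{Ann. Appl. Probab.}, 27, 2017.

\bibitem{chamberlain.rothschild} G.~Chamberlain and M.~Rothschild. Arbitrage, factor structure, and mean-variance analysis on large asset markets. \emph{Econometrica}, 51, 1983.

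\bibitem{davis.norman} M.~H.~A. Davis and A.~R. Norman. Portfolio selection with transaction costs. \emph{Math. Oper. Res.}, 15, 1990.

\bibitem{elm} I.~Ekren, R.~Liu, and J.~Muhle-Karbe. Optimal rebalancing frequencies for multidimensional portfolios. \emph{Math. Financ. Econ.}, 12, 2018. arXiv:1510.05097.

\bibitem{emschwiller.al} M.~Emschwiller, B.~Petit, and J.-P. Bouchaud. Optimal multi-asset trading with linear costs: a mean-field approach. arXiv:1905.04821, 2019.

\bibitem{garleanu.pedersen} N.~G\^arleanu and L.~H. Pedersen. Dynamic portfolio choice with frictions. \emph{J. Econ. Theory}, 165, 2016.

\bibitem{hynd} R.~Hynd. The eigenvalue problem of singular ergodic control. \emph{Comm. Pure Appl. Math.}, 65, 2012.

\bibitem{janecek.shreve} K.~Jane\v cek and S.~E. Shreve. Asymptotic analysis for optimal investment and consumption with transaction costs. \emph{Finance Stoch.}, 8, 2004.

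\bibitem{kallsen.mk} J.~Kallsen and J.~Muhle-Karbe. The general structure of optimal investment and consumption with small transaction costs. \emph{Math. Finance}, 27, 2017.

\bibitem{kiefer} J.~Kiefer. General equivalence theory for optimum designs (approximate theory). \emph{Ann. Statist.}, 2, 1974.

\bibitem{liu} H.~Liu. Optimal consumption and investment with transaction costs and multiple risky assets. \emph{J. Finance}, 59, 2004.

\bibitem{moallemi.saglam} C.~C. Moallemi and M.~Sa\u glam. Dynamic portfolio choice with linear rebalancing rules. \emph{J. Financ. Quant. Anal.}, 52, 2017.

\bibitem{moreau.al} L.~Moreau, J.~Muhle-Karbe, and H.~M. Soner. Trading with small price impact. \emph{Math. Finance}, 27, 2017.

\bibitem{muthuraman.kumar} K.~Muthuraman and S.~Kumar. Multidimensional portfolio optimization with proportional transaction costs. \emph{Math. Finance}, 16, 2006.

\bibitem{pisier} G.~Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.

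\bibitem{possamai.al} D.~Possama\"i, H.~M. Soner, and N.~Touzi. Homogenization and asymptotics for small transaction costs: the multidimensional case. \emph{Comm. Partial Differential Equations}, 40, 2015.

\bibitem{wyner} A.~D. Wyner. Random packings and coverings of the unit $n$-sphere. \emph{Bell System Tech. J.}, 46, 1967.

\end{thebibliography}

\end{document}
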